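\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof of the Convergence Rate for Latent Noise Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Noise Injection creates synthetic data by perturbing each record in the latent space of a Normalizing Flow. The main theorem of Shen and Tian (2025) bounds the resulting change in an estimator by $O_p(\delta_{1n}^2+\delta_{1n}\sqrt{\delta_{2n}})+o_p(n^{-1/2})$, where $\delta_{1n}$ bounds the error of the flow and $\delta_{2n}$ the variance of the noise.

We derive this rate from one exact identity and the Cauchy--Schwarz inequality. The proof uses no empirical process theory, gives a finite-sample bound, and removes the term $\delta_{1n}^2$. Like the original proof, it uses a Lipschitz derivative. That condition is missing from the original list of hypotheses, and we show by example that it cannot be omitted.
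\end{abstract}

\section{Introduction}

Synthetic data can stand in for confidential records only if the two lead to nearly the same statistical conclusions. Independent draws from a fitted generative model often fail this test, because the error of the model passes directly into downstream estimates.

Several remedies have been studied. \citet{awan} correct a parametric synthetic sample so that it reproduces an efficient estimator, and \citet{decruyenaere} debias the output of deep generative models. A different approach keeps one synthetic record for each real one. \citet{bi} transform each record to a reference distribution, add noise, and transform back in a way that restores the original law. Latent Noise Injection \citep{shen} is of this second kind, with a Gaussian reference distribution and a Masked Autoregressive Flow \citep[MAF;][]{maf} as the transformation.

Theorem 1 of \citet{shen} compares an estimator computed from the perturbed records with the same estimator computed from the real ones. It underlies their efficiency results for both single studies and meta analysis. Their proof, the only one we know, has two parts. A Donsker condition first reduces the problem to a bias. The bias is then treated by two Taylor expansions in the flow error and a third in the perturbation weight $w$. This last expansion is taken at $w=1$, where the derivative is singular, and the leading terms are matched and cancelled.

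We compare the real and synthetic records before taking any expectation. The resulting proof:
\begin{enumerate}
\item replaces the three expansions by a single identity, so that no quadratic remainder arises;
\item replaces the Donsker argument by the variance of an average of independent terms;
\item gives an explicit bound for every sample size and every weight.
\end{enumerate}
Two ingredients are borrowed. The invariance of the Gaussian law under the perturbation is already central in \citet{shen}. Conditioning on an independently trained estimate to avoid Donsker conditions is standard in semiparametric inference; see \citet{dml} and \citet[Lemma 1]{kennedy}.

Section \ref{sec:method} recalls the method, states the result, and compares its hypotheses with the original ones. Section \ref{sec:discussion} discusses its scope. The whole proof is Appendix \ref{app:main}, which uses no lemma. The other two appendices only support the comparison of hypotheses.

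\section{Method}\label{sec:method}

\subsection{Normalizing Flows and Latent Noise Injection}

Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X\sim P_X$, with values in $\mathcal X\subseteq\mathbb R^d$ for a fixed $d$. Let $f$ and $\hat f$ be invertible maps from $\mathbb R^d$ onto $\mathcal X$. The true map satisfies $f^{-1}(X)\sim N(0,\mathbf I_d)$. The estimate $\hat f$ is trained on independent data, which is the standing assumption of \citet[Section 2.3.2]{shen}. In their method $\hat f$ is a MAF, that is, a composition of coordinate permutations and layers of the form
\[
x_j=\mu_j(x_1,\dots,x_{j-1})+\sigma_j(x_1,\dots,x_{j-1})\,u_j,\qquad j=1,\dots,d.
\]

Given $w\in[0,1]$ and independent noise vectors $Z_i\sim N(0,\mathbf I_d)$, the synthetic records are
\[
\tilde X_i=\hat f\bigl(\sqrt w\,\hat f^{-1}(X_i)+\sqrt{1-w}\,Z_i\bigr).
\]
Write $\hat P$ and $\hat P_w$ for the empirical laws of the real and synthetic records, and $P_w$ for the law of $\tilde X_i$ given $\hat f$. Throughout, $|\cdot|$ is the Euclidean norm and $E$ denotes expectation with $\hat f$ held fixed. The error of the flow in the data space and in the latent space is measured by
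\[
\|\hat f-f\|_2=\bigl\{E|\hat f(Z_1)-f(Z_1)|^2\bigr\}^{1/2},
\qquad
\eta=\bigl\{E|\hat f^{-1}(X)-f^{-1}(X)|^2\bigr\}^{1/2}.
\]

\subsection{The Rate of Shen and Tian}

\citet{shen} consider a functional $\theta$ such that, for the empirical law $\hat Q$ of i.i.d.\ observations $Y_1,\dots,Y_n\sim Q$,
\begin{equation}\label{eq:expansion}
\theta(\hat Q)=\theta(Q)+\frac1n\sum_{i=1}^n\{l(Y_i)-Ql\}+o_p(n^{-1}),
\qquad Ql=\int l\,dQ.
\end{equation}
Their notation suppresses the centering $Ql$, and their leading example is the mean, $l(x)=x$. We take $\theta$ to be real, since vectors can be handled by coordinates. Their listed conditions are:
\begin{enumerate}[label=(S\arabic*)]
\item $P_X$ has compact support and a $C^1$ density;
\item $\|\hat f-f\|_2=O_p(\delta_{1n})$ with $\delta_{1n}\to0$;
\item $f$ and $\hat f$ are uniformly bi-Lipschitz on the support of $X$;
\item the functions $(x,z)\mapsto l[g(\sqrt w\,g^{-1}(x)+\sqrt{1-w}\,z)]$ form a Donsker class, as $w$ ranges over $[0,1]$ and $g$ over the flows near $f$ in a family containing $f$ and $\hat f$;
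\item $l$ is $C^1$;
\item $1-w=o(\delta_{2n})$ with $\delta_{2n}\to0$.
\end{enumerate}
Their proof also invokes a Lipschitz Jacobian for $\hat f$. The conclusion is
\begin{equation}\label{eq:original}
\theta(\hat P_w)-\theta(\hat P)=O_p\bigl(\delta_{1n}^2+\delta_{1n}\sqrt{\delta_{2n}}\bigr)+o_p(n^{-1/2}).
\end{equation}

\subsection{Our Contribution}

\subsubsection{Convergence Rate of the Perturbed Estimator}

\begin{theorem}\label{thm:main}
Suppose that the following hold, with a constant $L$ not depending on $n$.
\begin{enumerate}
\item $\theta(\hat P_w)-\theta(\hat P)=\bar\Delta+o_p(n^{-1/2})$, where $\bar\Delta=n^{-1}\sum_{i=1}^n\{l(\tilde X_i)-l(X_i)\}$.
\item The function $h=l\circ\hat f$ is differentiable, and both $h$ and $\nabla h$ are $L$-Lipschitz.
\item Either $\hat f^{-1}$ is $L$-Lipschitz and $\|\hat f-f\|_2=O_p(\delta_{1n})$, or, more generally, $\eta=O_p(\delta_{1n})$.
\end{enumerate}
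Then, for every $n$ and every $w\in[0,1]$,
\begin{equation}\label{eq:finite}
E|\bar\Delta|\le 3L\sqrt{d(1-w)}\,\bigl(\eta+n^{-1/2}\bigr).
\end{equation}
If moreover $1-w=O(\delta_{2n})$ with $\delta_{2n}\to0$, then
\begin{equation}\label{eq:rate}
\theta(\hat P_w)-\theta(\hat P)=O_p\bigl(\delta_{1n}\sqrt{\delta_{2n}}\bigr)+o_p(n^{-1/2}).
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

For example, take $1-w=O(n^{-2/d})$, as \citet{shen} recommend, and $\delta_{1n}=n^{-1/2+\delta_0}$. By \eqref{eq:rate}, the two estimators differ by $o_p(n^{-1/2})$ whenever $\delta_0<1/d$. The bound \eqref{eq:original} also requires $\delta_0<1/4$.

The proof is in Appendix \ref{app:main}. Its idea is to encode each record with the true map while still decoding with the fitted one. The latent point is then standard Gaussian both before and after the perturbation, so the change in $h$ has mean zero however poor $\hat f$ may be. Switching to the fitted encoder moves both latent points by almost the same vector. Up to a smaller term, the effect is a mixed second difference of $h$, which is bounded by the encoding error times the distance between the two points.

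\subsubsection{Comparison of Assumptions}

Assumption 1 is the form in which the original proof uses \eqref{eq:expansion}; Lemma \ref{lem:expansion} verifies the implication. Assumption 3 is the part of (S2) and (S3) with which that proof passes between $\|\hat f-f\|_2$ and $\eta$. We do not use (S1) or (S4).

Dropping (S1) matters. Read literally, (S1) and (S3) make $f^{-1}(X)$ bounded, although it is Gaussian. The printed statement is therefore vacuously true, and a meaningful version must relax one of the two conditions. Theorem \ref{thm:main} allows either choice. It covers bi-Lipschitz flows on $\mathbb R^d$. It also covers compact supports, as when $d=1$, $f=\Phi$ is the normal distribution function, and $\hat f(u)=\Phi(u+\delta_{1n})$.

Assumption 2 is the smoothness on which the original proof relies. For the mean, $h$ is a coordinate of $\hat f$, and the assumption consists of the Lipschitz bound on $\hat f$ and the Lipschitz Jacobian invoked there. For general $l$, that proof refers back to the same computation, which must then be applied to $l\circ\hat f$. Assumption 2 holds if $l$ and $\hat f$ have uniformly bounded and Lipschitz derivatives. This is more than (S3) and (S5) say, but the rate is false under those two smoothness conditions alone.

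\begin{theorem}\label{thm:example}
There are MAFs $f$ and $\hat f=\hat f_n$ and a functional $\theta(Q)=Ql$ such that $P_X$ has a $C^1$ density on $\mathbb R^d$ and (S2)--(S6) hold, but \eqref{eq:original} fails. One may require in addition either that (a) $\hat f$ has a uniformly Lipschitz Jacobian, or that (b) $l$ is linear.
\end{theorem}

Thus the extra smoothness cannot be omitted for either $l$ or $\hat f$. The examples are in Appendix \ref{app:example}. Two remarks after the main proof give the rate that remains valid when $l$ is only $C^1$, and extend \eqref{eq:rate} under (S4) to a flow trained on the records themselves.

\section{Discussion}\label{sec:discussion}

The rate for Latent Noise Injection rests on two facts: the perturbation preserves the base distribution, and it moves two nearby latent points by almost the same amount. The architecture of the flow plays no role, and with independent training neither does the complexity of the model class.

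The result has two limitations. First, like the original theorem, it takes the accuracy of the fitted flow as given. Second, it concerns utility only. The privacy guarantee of \citet[Theorem 2]{shen} is a separate statement, and its parameter $\epsilon^*$ diverges as $w\to1$. Since \eqref{eq:finite} holds for every $w$, it also applies when a privacy budget keeps $w$ away from one.

\appendix

\section{Assumptions and a Basic Lemma}

\citet{shen} state \eqref{eq:expansion} for a general law with a single function $l$. They apply it to $P_w$, which varies with $n$, so it must be read as holding along sequences of laws. Assumption 1 is immediate for $\theta(Q)=Ql$. The following lemma, a two-point coupling argument in the manner of Le Cam, covers every other functional satisfying the expansion.

\begin{lemma}\label{lem:expansion}
Let $\mathcal M$ be a convex set of laws under which $l$ is integrable, containing $P_X$ and every possible $P_w$. If \eqref{eq:expansion} holds along every sequence $Q=Q_n$ in $\mathcal M$, then Assumption 1 holds.
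\end{lemma}

\begin{proof}
Put $\psi(Q)=\theta(Q)-Ql$, so that \eqref{eq:expansion} reads $\psi(\hat Q_n)=\psi(Q_n)+o_p(n^{-1})$. Suppose that $|\psi(Q)-\psi(Q')|=c>0$ for some $Q,Q'\in\mathcal M$. Among the mixtures $(1-j/n)Q+(j/n)Q'$, $0\le j\le n$, two consecutive ones have values of $\psi$ at least $c/n$ apart. Samples of size $n$ from these two laws can be coupled to coincide with probability at least $(1-1/n)^n\to e^{-1}$. On that event one of the two remainders is at least $c/(2n)$ in absolute value, a contradiction.

Hence $\psi$ is constant on $\mathcal M$. An expansion valid along every sequence is uniform over $\mathcal M$, so it applies conditionally on $\hat f$. Therefore $\theta(\hat P_w)-\theta(\hat P)-\bar\Delta=\psi(\hat P_w)-\psi(\hat P)=o_p(n^{-1})$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Condition on $\hat f$. Put $a=\sqrt w$ and $s=\sqrt{1-w}$, so that $0\le1-a\le s^2$. For one record $X$ with noise $Z$, set
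\[
U=f^{-1}(X),\qquad V=aU+sZ,\qquad D=\hat f^{-1}(X)-U.
\]
Both $U$ and $V$ are standard Gaussian, $E|V-U|^2=2d(1-a)\le2ds^2$, and $E|D|^2=\eta^2$. The change in $l$ is $\Delta=l(\tilde X)-l(X)=h(V+aD)-h(U+D)$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:identity}
\Delta=\bigl\{h(V)-h(U)\bigr\}
+\int_0^1\bigl\{\nabla h(V+tD)-\nabla h(U+tD)\bigr\}^{\top}D\,dt
+\bigl\{h(V+aD)-h(V+D)\bigr\}.
\end{equation}

The first term has mean zero and variance at most $2dL^2s^2$. Its average over the $n$ independent records therefore has expected absolute value at most $Ls\sqrt{2d/n}$. The second and third terms are bounded in absolute value by $L|V-U||D|$ and $Ls^2|D|$. By Cauchy--Schwarz, these bounds have expectations at most $Ls\sqrt{2d}\,\eta$ and $Ls^2\eta$. Adding the three contributions gives \eqref{eq:finite}.

If $\hat f^{-1}$ is $L$-Lipschitz, then
\[
|D|=\bigl|\hat f^{-1}(f(U))-\hat f^{-1}(\hat f(U))\bigr|\le L\,|f(U)-\hat f(U)|,
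\]
so $\eta=O_p(\delta_{1n})$ under either form of Assumption 3. Markov's inequality, applied given $\hat f$, now yields $\bar\Delta=O_p(s\delta_{1n}+sn^{-1/2})$. Since $s=O(\sqrt{\delta_{2n}})\to0$, Assumption 1 gives \eqref{eq:rate}.
\end{proof}

\begin{remark}[Less smoothness]
Suppose that $h$ is only $L$-Lipschitz and $C^1$, and let $\omega(r)=\sup_{|u-v|\le r}|\nabla h(u)-\nabla h(v)|$. For $s>0$, subdividing a segment gives $\omega(r)\le(1+r/s)\omega(s)$. The integral in \eqref{eq:identity} then has expected absolute value at most $(1+\sqrt{2d})\,\omega(s)\eta$. So, as $s\to0$,
\[
\theta(\hat P_w)-\theta(\hat P)=O_p\bigl(\delta_{1n}\{\omega(s)+s^2\}\bigr)+o_p(n^{-1/2}).
\]
If $\mathcal X$ is bounded, $l$ is $C^1$ on $\mathbb R^d$, and $\hat f$ has a uniformly bounded and Lipschitz Jacobian, then $\omega(s)\to0$ uniformly in $n$. In that case \eqref{eq:original} still holds for $\delta_{1n}=O(n^{-1/2})$.
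\end{remark}

\begin{remark}[Training on the same records]
Independence of $\hat f$ can be replaced by the Donsker condition (S4), provided that $\delta_{1n}\to0$ and the class includes $g=\hat f$ with probability tending to one. Regard $\Delta$ as a function of $(x,z)$, and let $E$ integrate over a fresh pair $(X,Z)$. The bounds above give $|E\Delta|\le3L\sqrt d\,s\eta$. Also $|\Delta|\le L(|V-U|+s^2|D|)$, so $E\Delta^2=o_p(1)$. If random members $m_n$ of a Donsker class converge in $L^2$, in probability, to a fixed $m\in L^2$, then the empirical process at $m_n-m$ is $o_p(1)$ \citep[Lemma 19.24]{vdv}. Taking $m(x,z)=l(x)$ gives $\bar\Delta=E\Delta+o_p(n^{-1/2})$, and \eqref{eq:rate} follows from Assumption 1.
\end{remark}

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

\begin{proof}
We keep the notation of Appendix \ref{app:main}. The derivative of $l$ will have a cusp along a line, and the flow error will be confined to a strip of width $O(s)$ around it. For (a), take $d=2$, $f=\id$, $s=n^{-1/7}$, and
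\[
l(x)=\ell(x_2),\qquad \ell(t)=\int_0^t|r|^{1/4}(1-|r|)_+\,dr.
\]
Let $\varphi$ be the density of $\xi\sim N(0,1)$, and put $\Gamma(t)=E|t+\xi|^{1/4}-|t|^{1/4}$. Since $\Gamma$ is continuous and $\Gamma(0)>0$, we may fix $c>0$ with $\Gamma>0$ on $[-c,c]$.

\medskip\noindent\textbf{The flow.}
Define
\[
b(y)=(2+\cos y_1)y_2+c\sin y_1,\qquad
J(y_2)=\int_0^{2\pi}\Gamma(b(y))\,\partial_1b(y)\,(2+\cos y_1)\,dy_1.
\]
Then $J$ is continuous and $J(0)=c\int_0^{2\pi}\Gamma(c\sin y_1)\cos^2y_1\,dy_1>0$. Fix a smooth nonzero function $\mu\ge0$ with compact support in $\{J>0\}$. Put
\[
B(y)=(y_1,b(y)),\qquad S_t(y)=(y_1+t\mu(y_2),y_2),\qquad T_t=B\circ S_t\circ B^{-1}.
\]
Take $\hat f=g_s$, where $g_s(u)=sT_{-s}(u/s)$ and $g_0=\id$. This is a deterministic MAF with three layers, and $g_s^{-1}(x)=sT_s(x/s)$.

The map $T_t(x)-x$ is smooth in $(t,x)$ and periodic in $x_1$. It vanishes at $t=0$ and outside a fixed strip $|x_2|\le R$. Hence it and its first two derivatives in $x$ are $O(|t|)$, uniformly for $|t|\le1$. It follows that, uniformly on $\mathbb R^2$,
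\begin{equation}\label{eq:g}
g_s^{\pm1}-\id=O(s^2),\qquad \nabla g_s^{\pm1}-\mathbf I_2=O(s),\qquad \nabla^2g_s^{\pm1}=O(1).
\end{equation}
Thus $\hat f$ is uniformly bi-Lipschitz with a uniformly Lipschitz Jacobian. It equals $f$ outside $|u_2|\le Rs$, so $\|\hat f-f\|_2=O(s^{5/2})$. We may therefore take $\delta_{1n}=s^{5/2}$ and $\delta_{2n}=s^2\log n$.

To check (S4), use the family $\{g_s:0\le s\le1\}$ and write $w=\cos^2\alpha$. Differentiation gives $|\partial_sg_s^{\pm1}(x)|\le C(1+|x|)$. The functions in (S4) are therefore Lipschitz in $(s,\alpha)\in[0,1]\times[0,\pi/2]$, with constant $C'(1+|x|+|z|)$. A class of square-integrable functions indexed by a bounded Euclidean set is Donsker if it is Lipschitz in the index with a square-integrable constant \citep[Example 19.7]{vdv}.

\medskip\noindent\textbf{The bias.}
Let $G(u)=Eh(au+sZ)-h(u)$. Since $EG(U)=0$, we have $E\Delta=E\{G(U+D)-G(U)\}$. The function $\ell'$ is bounded and $\frac14$-H\"older, so \eqref{eq:g} gives $\nabla h(u)=(0,\ell'(u_2))+O(s^{1/2})$ uniformly. Also $s^{-1/4}\ell'(sr)=|r|^{1/4}+O(s|r|^{5/4})$. Hence, uniformly while $u_2/s$ stays bounded,
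\[
\nabla G(u)=aE\nabla h(au+sZ)-\nabla h(u)=s^{1/4}\bigl\{(0,\Gamma(u_2/s))+o(1)\bigr\}.
\]
Substitute $U=sB(y)$, so that $y$ has density $s^2(2+\cos y_1)\varphi(sy_1)\varphi(sb(y))$. We have $D=0$ unless $y_2\in\operatorname{supp}\mu$, an event of probability $O(s)$. Uniformly on that event,
\begin{gather*}
D=s\{B(S_sy)-B(y)\}=s^2\mu(y_2)\bigl(1,\partial_1b(y)\bigr)+O(s^3),\\
G(U+D)-G(U)=s^{9/4}\bigl\{\mu(y_2)\,\Gamma(b(y))\,\partial_1b(y)+o(1)\bigr\}.
\end{gather*}
As $s\to0$, the law with density $s\varphi(sy_1)$ becomes uniform modulo $2\pi$, and $\varphi(sb(y))\to\varphi(0)$ uniformly on the event. By dominated convergence in $y_2$,
\[
s^{-13/4}E\Delta\longrightarrow\kappa:=\frac{\varphi(0)}{2\pi}\int\mu(y_2)J(y_2)\,dy_2>0.
\]
Since $l$ is bounded and $n^{-1/2}=s^{7/2}$,
\[
\theta(\hat P_w)-\theta(\hat P)=E\Delta+O_p(n^{-1/2})=\{\kappa+o_p(1)\}s^{13/4}.
\]
The right side of \eqref{eq:original} is $O_p(s^{7/2}\sqrt{\log n})=o_p(s^{13/4})$. This proves (a).

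\medskip\noindent\textbf{A linear functional.}
For (b), take $d=3$, $l(x)=x_3$, and
\[
f(u)=(u_1,u_2,u_3+\ell(u_2)),\qquad \hat f(u)=f\bigl(g_s(u_1,u_2),u_3\bigr).
\]
The density of $X$ is $\varphi(x_1)\varphi(x_2)\varphi(x_3-\ell(x_2))$, which is $C^1$. Conditions (S2)--(S6) hold by the same estimates, since $f$ is a fixed bi-Lipschitz layer. The new $\Delta$ is the one from (a) plus $(a-1)U_3+sZ_3$, which has mean zero and bounded variance. So \eqref{eq:original} fails again.
\end{proof}

The failure is not caused by unbounded support. In (a), follow both flows by a smooth increasing bijection from $\mathbb R$ onto $(-2,2)$ that fixes $[-1,1]$ pointwise, applied to each coordinate. The support becomes compact, while $h$, $D$ and $\Delta$ are unchanged.

\begin{thebibliography}{9}

\bibitem[Awan and Cai(2020)]{awan}
J.~Awan and Z.~Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.

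\bibitem[Bi and Shen(2023)]{bi}
X.~Bi and X.~Shen. Distribution-invariant differential privacy. \emph{Journal of Econometrics}, 235:444--453, 2023. arXiv:2111.05791.

\bibitem[Chernozhukov et~al.(2018)]{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Decruyenaere et~al.(2024)]{decruyenaere}
A.~Decruyenaere, H.~Dehaene, P.~Rabaey, C.~Polet, J.~Decruyenaere, T.~Demeester, and S.~Vansteelandt. Debiasing synthetic data generated by deep generative models. arXiv:2411.04216, 2024.

\bibitem[Kennedy(2022)]{kennedy}
E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

\bibitem[Papamakarios et~al.(2017)]{maf}
G.~Papamakarios, T.~Pavlakou, and I.~Murray. Masked autoregressive flow for density estimation. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

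\bibitem[Shen and Tian(2025)]{shen}
R.~Shen and L.~Tian. Latent noise injection for private and statistically aligned synthetic data generation. arXiv:2506.16636, 2025.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
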